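# Secure Aggregation without Keys in Blind Federated Edge Learning: The Capacity Pre-Log for General Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $M$ devices without channel state information (CSI) that transmit over $s$ fading subchannels to a parameter server (PS) with $K$ antennas. The PS knows only a noisy sum of their channel gains. The devices share no secret key and receive no feedback. The PS must decode the sum of their updates and, even together with $T\le M-2$ devices, learn nothing else.

We determine the capacity pre-log $\lim_{K\to\infty}\mathsf C(K)/\log K$ for fixed $M$, $s$ and power. The result covers every fading law that is iid across devices, antennas and symbols, has an exponential moment, and does not vanish identically on any subchannel. Dependence across subchannels is arbitrary. The pre-log is given by a linear program that depends on the law only through which cumulants are nonzero, and it is always at least $1/2$. In contrast, if every subchannel fades and the PS knows the individual gains, the capacity is bounded in $K$. The converse rests on a new entropy inequality for power sums of independent random points.

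## I. Introduction

Federated learning keeps data on the devices, but individual model updates can still disclose those data. Secure aggregation addresses this by letting the PS learn only the sum of the updates [2]. At the wireless edge, the multiple access channel (MAC) adds the transmitted signals, and it is natural to hope that it provides this protection by itself.

Amiri, Duman, Gündüz, Kulkarni and Poor [1] showed that over-the-air aggregation needs no CSI at the transmitters (CSIT). A PS with $K$ antennas and an estimate of the summed gains recovers the average update with mean squared error $O(1/K)$. Later blind and noncoherent designs include [3], [4]. However, the antennas that sharpen the average also sharpen every other statistic of the received signal. Under Rayleigh fading they reveal second moments of the updates. Under other laws they reveal higher moments, as in blind source separation [5]. This raises the question of whether a blind PS can be made accurate about the sum while remaining ignorant of its terms.

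Over orthogonal links, information-theoretic secure aggregation relies on correlated secret keys or private links between devices, and the required resources are characterized in [6], [7]. Keyless secure sums over a two-user Gaussian MAC with known gains are constructed in [8], [9]. Multi-antenna servers have been studied under differential privacy [10]. The closest work is that of Hayashi [11], who defines a secure modulo-sum capacity, finds it for MACs that are symmetric under the additive group, and gives a lower bound for other MACs. We know of no published matching bounds for a fading MAC with unknown gains.

In this paper we find the pre-log of this capacity for the uplink of [1], with a general fading law in place of Rayleigh fading. The cumulants of the law determine which power sums of the transmitted symbols the PS can estimate. Lowering the amplitude on a subchannel sacrifices rate, but hides power sums of high degree below the estimation error. We show that the best such choice of amplitudes, combined with linear hashing, is optimal among all codes without feedback. With $J=M-T$ honest devices and $s$ fixed, privacy costs a fraction $\Theta(1/J)$ of the cut-set pre-log under Rayleigh fading. It costs $\Theta(J^{-1/(2s+1)})$ under every other flat, circularly symmetric law in our class.

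Several tools are borrowed. The code combines Körner–Marton coding [12], leftover hashing [13] and the binning argument of [14]. A common linear code with public offsets also appears in [11]. Hiding second moments by low power is related to the square-root law of covert communication [15], and moment matching is a standard route to indistinguishability [16]. Our converse uses Jacobians and Bézout's theorem in the manner of [17], with a leading-coefficient argument of the kind used for Mahler measures.

*Notations:* Logarithms are to base 2, $[n]=\{1,\dots,n\}$, and $\circ$ is the entrywise product. Discrete and differential entropies are $H$ and $\mathsf h$. The floor acts separately on all real and imaginary parts. For $x\in\mathbb C^s$ and $\alpha\in\mathbb Z_{\ge0}^{2s}$, let
$$x^\alpha=\prod_{i=1}^s x_i^{\alpha_{2i-1}}\,\bar x_i^{\alpha_{2i}},\qquad |\alpha|=\sum_j\alpha_j .$$
The conjugate exponent $\bar\alpha$ swaps each pair $(\alpha_{2i-1},\alpha_{2i})$. The *power sums* of a tuple $X=(x_m)$ are $p_\alpha(X)=\sum_m x_m^\alpha$.

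## II. System Model

In each OFDM symbol, device $m\in[M]$ sends $x_m\in\mathbb C^s$. At antenna $k\in[K]$ the PS obtains
$$y_k=\sum_{m=1}^M h_{m,k}\circ x_m+z_k,\qquad \hat h_k=\sum_{m=1}^M h_{m,k}+\tilde h_k. \tag{1}$$
We write $Y=(y_k,\hat h_k)_{k\in[K]}$. The gains, noise and CSI errors are mutually independent and are drawn afresh in each symbol.

**Assumption 1.** The $h_{m,k}$ are iid copies of a vector $h\in\mathbb C^s$ with $\mathbb E\,e^{c\|h\|}<\infty$ for some $c>0$. No entry of $h$ is almost surely zero.

**Assumption 2.** The $z_k$ are iid circularly symmetric Gaussian with positive definite covariance. The $\tilde h_k$ are iid with all moments finite, and may be zero.

Device $m$ holds an input $\theta_m$ in a finite abelian group $\mathbb G$, which is chosen with the code. It forms $N$ symbols $x_m^1,\dots,x_m^N$ from $\theta_m$, its own independent private randomness, and a public random seed. The seed is independent of the inputs and is known to the PS. For every input we require
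$$\frac1N\sum_{n=1}^N\mathbb E\|x_m^n\|^2\le sP,$$
where $P>0$.

Fix $0\le T\le M-2$ and let $J=M-T$. The *view* of a coalition of devices consists of the seed, all observations of the PS, and the inputs and private randomness of its members. A code is *$\epsilon$-secure* if both of the following hold.

1. For all inputs, the PS decodes $\sum_m\theta_m$ with error probability at most $\epsilon$.
2. For every coalition of at most $T$ devices, any two input tuples that agree on the coalition and have the same sum give views within total variation distance $\epsilon$.

The capacity $\mathsf C(K)$ is the supremum of the limiting rates $\log|\mathbb G|/(Ns)$ of code sequences with $N\to\infty$ and $\epsilon\to0$.

**Remark 1.** Even without privacy and with all gains known at the PS, the cut-set bound is $\log K+O(1)$. The pre-log is the fraction of this bound that can be attained privately.

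## III. Secure Aggregation without CSIT

The scheme uses a finite set $\mathcal B\subset\mathbb Z^{2s}$ and a modulator common to all devices. The modulator maps $u\in\mathcal B$, possibly at random, to a symbol $x$ with $|x_i|^2\le P$. Let $q>M$ be any prime large enough that $\mathcal B$ embeds in $\mathbb F_q^{2s}$, and let $\mathbb G=\mathbb F_q^d$.

The seed consists of a uniform matrix $\Phi\in\mathbb F_q^{b\times2sN}$, with $b=b_0+d$, and independent uniform offsets $o_m\in\mathbb F_q^b$. Device $m$ draws $\mathbf u_m$ uniformly from the solutions in $\mathcal B^N$ of
$$\Phi\mathbf u_m=o_m+(0,\theta_m), \tag{2}$$
and modulates it symbol by symbol. If there is no solution, it uses an arbitrary element of $\mathcal B^N$.

The PS knows the first $b_0$ entries of $\Phi\sum_m\mathbf u_m$ from the offsets. It uses them and its observations to decode $\sum_m\mathbf u_m$. The last $d$ entries then give $\sum_m\theta_m$.

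The constellation has spacing of order $K^{-1/2}$, the accuracy with which the PS estimates the sum. Its amplitude on each subchannel is a power of $K$, chosen by the dual of the linear program below.

## IV. Capacity Analysis

### A. Preliminaries

For $\alpha\ne0$, let $\kappa_\alpha$ be the joint cumulant of the $|\alpha|$ factors of $h^\alpha$. Define the set of *visible exponents*
$$\mathcal D=\{\alpha\ne0:\ \kappa_{\alpha+\beta}\ne0\text{ for some }\beta\in\mathbb Z_{\ge0}^{2s}\}.$$
It is closed under conjugation. It contains all unit vectors, since each $h_i$ has nonzero mean or nonzero variance. Let $\mathcal D_2=\{\alpha\in\mathcal D:|\alpha|\ge2\}$, and define
$$\mu=\sup\Big\{\sum_{\alpha\in\mathcal D_2}w_\alpha:\ 0\le w_\alpha\le1,\ \ \sum_{\alpha\in\mathcal D_2}w_\alpha\alpha_j\le J-1\ \text{ for all }j\in[2s]\Big\}, \tag{3}$$
where $w$ ranges over finitely supported weights.

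### B. Capacity Pre-Log

**Theorem 1.** *Under Assumptions 1 and 2, with $M,T,s,P$ fixed,*
$$\lim_{K\to\infty}\frac{\mathsf C(K)}{\log K}=\chi\triangleq1-\frac{\mu}{2s(J-1)}.$$

*Proof.* See Appendix A. ∎

The converse must cover all input laws, including laws that differ between devices or concentrate near curves or fractal sets. The following inequality does this.

**Theorem 2.** *Let $\mathcal A$ be a finite set of nonzero exponents closed under conjugation. Let $w_\alpha=w_{\bar\alpha}\in[0,1]$ satisfy $\sum_{\alpha\in\mathcal A}w_\alpha\alpha_j\le J$ for all $j$. For $0<\delta\le1/4$, let $q_1,\dots,q_J$ be independent random points of $\delta(\mathbb Z+\mathrm i\mathbb Z)^s$ with entries of modulus at most one. Put $\Pi=(\lfloor p_\alpha(q_1,\dots,q_J)/\delta\rfloor)_{\alpha\in\mathcal A}$. Then*
$$H(q_1,\dots,q_J\mid\Pi)\le\Big(2sJ-\sum_{\alpha\in\mathcal A} w_\alpha\Big)\log\frac1\delta+C\log\log\frac1\delta,$$
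*where $C$ depends only on $J$, $s$ and $\mathcal A$.*

*Proof.* See Appendix B. ∎

Assumptions 1 and 2 remain in force in the rest of the paper.

**Corollary 1.** *For every fading law, $\chi\ge1/2$.*

*Proof.* Adding the $2s$ constraints in (3) and using $|\alpha|\ge2$ gives $\mu\le s(J-1)$. ∎

**Corollary 2.** *Let $h\sim\mathcal{CN}(0,R)$, as in [1]. Then $\mu$ is the largest number of nonzero entries of $R$ that can be selected with at most $J-1$ in each row and each column. If every row has $B$ nonzero entries, then*
$$\chi=1-\frac{\min\{B,J-1\}}{2(J-1)}.$$

*Proof.* Here $\mathcal D_2$ corresponds to the monomials $x_i\bar x_{i'}$ with $R_{ii'}\ne0$. Thus (3) is a bipartite degree-constrained subgraph program, which has an integral optimum. In the regular case, the constant weight $\min\{1,(J-1)/B\}$ is optimal. ∎

**Corollary 3.** *Let $h=(g,\dots,g)$, where $g$ is circularly symmetric and not Gaussian. Then*
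$$\mu=\min_{k\in\mathbb Z,\ k\ge2}\ \frac1k\left[2sJ+\binom{k+2s}{2s+1}\right]-2s-1. \tag{4}$$
*No fading law has a smaller pre-log. For fixed $s$, $1-\chi=\Theta(J^{-1/(2s+1)})$.*

*Proof.* By circular symmetry, a nonzero cumulant has equally many factors $g$ and $\bar g$. Marcinkiewicz's theorem [18] states that a characteristic function equal to the exponential of a polynomial is Gaussian. Applied to $\mathrm{Re}\,g$, whose characteristic function is analytic in a strip, it shows that infinitely many of these cumulants are nonzero. Hence every nonzero exponent is visible, and $\mu$ is as large as possible.

For each coordinate $j$,
$$\sum_{|\alpha|\le k}\alpha_j=\sum_{|\alpha|\le k}(k-|\alpha|)=\binom{k+2s}{2s+1}.$$
Any feasible $w$ satisfies
$$\sum_\alpha w_\alpha\le\frac{2s(J-1)}k+\sum_{2\le|\alpha|\le k}\Big(1-\frac{|\alpha|}k\Big),$$
and the right side is the expression minimized in (4). Choose $k$ with $\binom{k+2s-1}{2s+1}\le J\le\binom{k+2s}{2s+1}$. Equality holds for weight one below degree $k$ and the common weight at degree $k$ that makes all constraints tight. This $k$ is $\Theta(J^{1/(2s+1)})$, which gives the last claim. ∎

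**Remark 2.** Fix $0<\chi'<\chi$, and round bounded model updates stochastically to about $K^{\chi'/2}$ levels per entry. Their sum needs $\frac{\chi'}2\log K+O(1)$ bits per entry, and entries can be packed into a large prime field without carries. For large $K$ and sufficiently long updates, the scheme therefore runs at the bandwidth of [1], two real entries per channel use. It has mean squared error $O(K^{-\chi'})$ per entry and reveals only the sum of the rounded updates. By Corollary 1, twice that bandwidth gives error $K^{-1+o(1)}$ or smaller.

### C. Better Informed Servers

**Theorem 3.**

*(a) If each $h_i$ has positive variance and the PS knows all individual gains, the capacity is $O(1)$.*

*For (b) and (c), let the decoder use $K$ antennas, while the view includes these and further antennas obeying (1), $\lceil K^\gamma\rceil$ in total.*

*(b) If $1\le\gamma<J$, then for every fading law the capacity is at least*
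$$\Big(\frac{1-\gamma/J}{2s(J-1)}-o(1)\Big)\log K.$$

*(c) If $\gamma\ge J$ and $h$ is as in Corollary 3, the capacity is $O(\log\log K)$.*

*Proof.* See Appendix E. ∎

## V. Numerical Examples

Table I evaluates Corollaries 2 and 3. For independent subchannels the mixed cumulants vanish, so (3) splits into one program per subchannel.

**Table I.** The pre-log $\chi$.

| Fading law | $J=2$ | $J=4$ | $J=10$ | $J=20$ | $J=120$ |
|---|---|---|---|---|---|
| Rayleigh, independent subchannels | 1/2 | 5/6 | 17/18 | 37/38 | 237/238 |
| Rayleigh, $B=5$ | 1/2 | 1/2 | 13/18 | 33/38 | 233/238 |
| Non-Gaussian, circularly symmetric, independent subchannels | 1/2 | 1/2 | 11/18 | 13/19 | 14/17 |

The experiments of [1] use 20 devices and independent Rayleigh subchannels. Without collusion, privacy then costs $1/38$ of the pre-log. Under Nakagami fading with uniform phase and any shape parameter other than one, it costs $6/19$. The discontinuity arises because a growing array eventually detects any fixed departure from Gaussianity.

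## VI. Conclusions

We have determined the pre-log of keyless secure aggregation over the blind uplink for general fading under Assumptions 1 and 2. The PS's ignorance of the individual gains can replace secret keys at a cost of at most half the pre-log, and the exact cost is given by (3).

The results are asymptotic in $K$, and their lower-order terms depend on $M$, $s$, $P$ and the channel laws. The scheme needs statistically identical devices and is not computationally efficient. The converse uses the absence of feedback.

## Appendix A: Proof of Theorem 1

Put $\delta=K^{-1/2}$ and $\ell=\log(1/\delta)$, and take $K$ large. Constants $C$ may depend on the model and on parameters fixed before $K$, but not on $K$, $N$ or the code. We use two standard facts.

**(F1)** If an integer vector $Z$ of fixed dimension satisfies $\mathbb E\|Z-f(Y)\|^2\le v$, then $H(Z|Y)\le C\log(2+v)$.

**(F2)** If $(U,V)$ and $(U',V')$ are within total variation $\epsilon$, and $U,U'$ lie in a finite set $\mathcal U$, then
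$$|H(U|V)-H(U'|V')|\le\epsilon\log|\mathcal U|+1.$$
This follows by conditioning on whether a maximal coupling succeeds.

Let $[J]$ be the honest devices, and define their contribution to the observation by
$$W=\Big(\sum_{m\le J}h_{m,k},\ \ \sum_{m\le J}h_{m,k}\circ x_m+z_k\Big)_{k}.$$
Here $k$ runs over the antennas in the view. Let $P_X$ be the law of one antenna's component of $W$ for fixed honest symbols $X$. The squared Hellinger distance $d_H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$ is subadditive over products, and $d_H$ bounds total variation.

The first two lemmas show that the PS sees the power sums indexed by $\mathcal D$ and, for small symbols, essentially nothing else.

**Lemma 1.** *For each $\alpha\in\mathcal D$ there is an estimator $f_\alpha$ such that, for every fixed $X=(x_1,\dots,x_M)$,*
$$\mathbb E|f_\alpha(Y)-p_\alpha(X)|^2\le C(1+\|X\|)^C/K.$$

**Lemma 2.** *Fix an integer $k\ge2$. Let $X,X'$ have entries of modulus at most $\tau\le1$, and let $|p_\alpha(X)-p_\alpha(X')|\le\zeta$ for all $\alpha\in\mathcal D$ with $|\alpha|<k$. Then $d_H^2(P_X,P_{X'})\le C(\zeta^2+\tau^k)$.*

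*Proofs.* See Appendix C. ∎

**Lemma 3.** *Let $U_1,\dots,U_M$ be iid uniform on $\mathcal B$ and modulated as in Section III. Put $U=(U_1,\dots,U_J)$. Then*
$$s\,\mathsf C(K)\ge\frac1{J-1}H\Big(U\,\Big|\,W,\sum_{m\le J}U_m\Big)-H\Big(\sum_{m\le M}U_m\,\Big|\,Y\Big).$$

**Lemma 4.** *Run an $\epsilon$-secure code with independent uniform honest inputs and zero coalition inputs. Let $V$ be the view and $Q^n=(\lfloor x_m^n/\delta\rfloor)_{m\le J}$. Then*
$$(J-1-2J\epsilon)\log|\mathbb G|\le\sum_{n=1}^NH(Q^n|V)+CN.$$
*This also holds in each setting of Theorem 3.*

*Proofs.* See Appendix D. ∎

### A. Achievability

Fix an integer $k_0\ge2$. Linear programming duality for (3), restricted to $|\alpha|\le k_0$, gives $a\in[0,\infty)^{2s}$ with
$$(J-1)\sum_ja_j+\sum_{\alpha\in\mathcal D_2,\ |\alpha|\le k_0}(1-\langle a,\alpha\rangle)^+\le\mu.$$
By convexity and conjugation symmetry we may take $a_{2i-1}=a_{2i}$. Clip each $a_j$ to $[1/k_0,1]$. This does not increase the second sum, and it makes all terms with $|\alpha|>k_0$ vanish. Hence
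$$(J-1)\sum_ja_j+\sum_{\alpha\in\mathcal D_2}(1-\langle a,\alpha\rangle)^+\le\mu+\frac{2s(J-1)}{k_0}. \tag{5}$$

Choose
$$\mathcal B=\prod_{j=1}^{2s}\{0,\dots,\lfloor\delta^{a_j-1}\rfloor\},\qquad x_{m,i}=\sqrt{P/2}\;\delta\,(U_{m,2i-1}+\mathrm iU_{m,2i}).$$
Lemma 1 for the unit vectors and (F1) give $H(\sum_{m\le M}U_m|Y)\le C$.

For the honest symbols $X$, let $\Gamma$ record $\lfloor\ell\,p_\alpha(X)/\delta\rfloor$ for $\alpha\in\mathcal D$ with $|\alpha|<3k_0$, keeping one exponent from each conjugate pair. For large $K$, $\Gamma$ determines $\sum_{m\le J}U_m$. A conjugate pair contributes two real numbers, and a self-conjugate exponent contributes one. Since $|p_\alpha(X)|\le C\delta^{\langle a,\alpha\rangle}$,
$$H(\Gamma)\le\ell\sum_{\alpha\in\mathcal D}(1-\langle a,\alpha\rangle)^++C\log\ell.$$

Let $X'$ be a conditionally independent copy of $X$ given $\Gamma$, and generate $W'$ from $X'$. Apply Lemma 2 with $k=3k_0$, $\tau=\sqrt P\delta^{1/k_0}$ and $\zeta=2\delta/\ell$. Over $K$ antennas, it shows that $(U,\Gamma,W)$ and $(U,\Gamma,W')$ are within total variation $C/\ell$. Also $H(U|\Gamma,W')=H(U|\Gamma)$. Therefore (F2) gives
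$$\begin{aligned}H\Big(U\Big|W,\sum_{m\le J}U_m\Big)&\ge H(U|W,\Gamma)\ge H(U)-H(\Gamma)-C\\&\ge\ell\Big[(J-1)\sum_j(1-a_j)-\sum_{\alpha\in\mathcal D_2}(1-\langle a,\alpha\rangle)^+\Big]-C\log\ell.\end{aligned}$$
By (5) and Lemma 3,
$$\mathsf C(K)\ge(\chi-1/k_0)\log K-C\log\log K.$$
Let $K\to\infty$ and then $k_0\to\infty$.

### B. Converse

Fix feasible weights in (3), with total $\mu'$. Average them with their conjugates, and add weight one on each unit vector. The resulting weights satisfy the hypotheses of Theorem 2 and have total $2s+\mu'$.

In Lemma 4, fix a symbol $n$ and condition on the seed and the coalition's randomness. The honest symbols are now independent, and the other symbols are known. Let $e$ be the conditional expectation of $\sum_{m\le M}\|x_m\|^2$. Let $\mathcal E$ be the event that $\|x_m\|\le\ell$ for all $m$.

Since $\mathcal E$ is a product event, the symbols remain independent given $\mathcal E$. Apply Theorem 2 to $q_m=\delta'Q_m$, with lattice spacing $\delta'=\delta/(2\ell)$. On $\mathcal E$,
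$$p_\alpha(q_1,\dots,q_J)=(2\ell)^{-|\alpha|}p_\alpha(x_1,\dots,x_J)+O(\delta').$$
After the coalition's known contribution is subtracted, Lemma 1 and (F1) give $H(\Pi|Y,\mathcal E)\le C\log\ell$. Consequently,
$$H(Q|Y,\mathcal E)\le\big(2s(J-1)-\mu'\big)\ell+C\log\ell.$$

On the complement, Markov's inequality gives $\Pr(\mathcal E^c)\le e/\ell^2$. By (F1),
$$\Pr(\mathcal E^c)H(Q|\mathcal E^c)\le C\Pr(\mathcal E^c)\big(\ell+\mathbb E[\|X\|^2\mid\mathcal E^c]\big)\le C(1+e). \tag{6}$$
Revealing whether $\mathcal E$ occurs costs at most one bit. The average of $e$ over $n$ and over the conditioning is at most $MsP$. Lemma 4 now yields
$$\mathsf C(K)\le\Big(1-\frac{\mu'}{2s(J-1)}\Big)\log K+C\log\log K.$$
Let $K\to\infty$ and then $\mu'\to\mu$. ∎

## Appendix B: Proof of Theorem 2

Let $\ell=\log(1/\delta)$ and $\eta=1/\ell$. Write $A\preceq B$ for $A\le B+C\log\ell$.

Obtain $x_m$ from $q_m$ by adding an independent uniform variable on $[0,\delta)$ to every real coordinate. Then $|x_{m,i}|\le2$, the points $x_m$ are independent, and
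$$\mathsf h(X|\Pi)=H(q_1,\dots,q_J|\Pi)-2sJ\ell,\qquad|p_\alpha(X)-\delta\Pi_\alpha|\le C\delta. \tag{7}$$
Any group of coordinates has entropy at least $-C\ell$ given any of the others and $\Pi$. The joint density is bounded, so $\mathbb E\log|F(X)|$ is finite for every nonzero polynomial $F$.

We use the following form of Gibbs' inequality. Suppose that, given $Z$, the vector $\xi$ lies in a set $\Omega_Z$ with $\int_{\Omega_Z}g_Z^{1-\eta}\le C\ell^C$, and that $\mathsf h(\xi|Z)\ge-C\ell$. Jensen's inequality gives
$$\mathsf h(\xi|Z)+(1-\eta)\,\mathbb E\log g_Z(\xi)\le C\log\ell.$$
Since $-\eta\,\mathsf h(\xi|Z)\le C$ and $\eta\le1/2$, it follows that
$$\mathsf h(\xi|Z)+\mathbb E\log g_Z(\xi)\preceq0. \tag{8}$$
We also use the bound, uniform in $r\in\mathbb C$,
$$\int_{-2}^2|t-r|^{-(1-\eta)}\,dt\le C\ell. \tag{9}$$

**Step 1: dividing the entropy between a variable and its conjugate.** Define
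$$v_{m,i}=\inf_r\mathbb E\log|x_{m,i}-r(x_{m,>i})|,\qquad u_{m,i}=\mathsf h(x_{m,i}|x_{m,>i})-v_{m,i}.$$
The infimum is over measurable complex functions $r$. It is finite because the conditional density is at most $\delta^{-2}$. Choose $r_{m,i}$ attaining it to within one.

Put $\mathbf e_m=(u_{m,1},v_{m,1},\dots,u_{m,s},v_{m,s})$, and let $\mathbf e=(u_1,v_1,\dots,u_s,v_s)$ be the average of these vectors over $m$. Bounded support gives $u_i+v_i\le C$.

**Step 2: leading monomials.** Order monomials lexicographically, with $x_1>\bar x_1>x_2>\bar x_2>\cdots$. Let $F$ be a polynomial of bounded degree with leading term $c\,x^\alpha$. We claim, with a constant independent of the coefficients of $F$, that
$$\mathbb E\log|F(x_m)|\succeq\log|c|+\langle\alpha,\mathbf e_m\rangle. \tag{10}$$

Condition on $x_{m,>1}$. Write $\xi=x_{m,1}=t+\mathrm iy$ and $\partial=(\partial_t-\mathrm i\partial_y)/2$. With $r=r_{m,1}$,
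$$g\triangleq\frac{|\partial F|}{|F|\,|\xi-r|}\le\frac{|\partial_tF/F|}{|y-\mathrm{Im}\,r|}+\frac{|\partial_yF/F|}{|t-\mathrm{Re}\,r|}.$$
For fixed $y$, the ratio $\partial_tF/F$ is a sum of boundedly many terms $1/(t-\rho)$, one for each root $\rho$. The same holds with $t$ and $y$ exchanged. Two applications of (9) give $\int g^{1-\eta}\le C\ell^2$. Thus, whenever $\partial F\not\equiv0$, (8) gives
$$\mathbb E\log|F|\succeq\mathbb E\log|\partial F|+u_{m,1}.$$

Apply this $\alpha_1$ times. The polynomial $\partial^{\alpha_1}F$ involves $\xi$ only through $\bar\xi$, so it factors almost surely as
$$\alpha_1!\,F_1(x_{m,>1})\prod_{l=1}^{\alpha_2}\big(\bar\xi-\overline{\rho_l(x_{m,>1})}\big).$$
Each linear factor has expected log-modulus at least $v_{m,1}$. The polynomial $F_1$ has leading coefficient $c$ and leading exponent $(\alpha_3,\dots,\alpha_{2s})$. Repeating the argument on subchannels $2,\dots,s$ proves (10).

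Now let $\beta_1>\dots>\beta_n$ be exponents of bounded degree, with $n\le J$. As a polynomial in the point $x_1$, the determinant $\det(x_m^{\beta_l})_{l,m\le n}$ has leading exponent $\beta_1$. Its leading coefficient is the corresponding determinant of order $n-1$, which is almost surely nonzero. Since the points are independent, we can apply (10) to one point at a time:
$$\mathbb E\log\big|\det(x_m^{\beta_l})_{l,m\le n}\big|\succeq\sum_{m=1}^n\langle\beta_m,\mathbf e_m\rangle. \tag{11}$$

**Step 3: one subchannel.** Say that $\alpha$ has *class* $j$ if its first nonzero coordinate is $j$. Fix $i$. Let $\mathcal S',\mathcal S''\subset\mathcal A$ consist of exponents of classes $2i-1$ and $2i$, respectively, with sizes $n'$ and $n''$ satisfying $n''\le n'\le J$. Write $X_i=(x_{m,i})_{m\le J}$. We claim that
$$\mathsf h(X_i|\Pi,X_{>i})\preceq J(u_i+v_i)-\sum_{\alpha\in\mathcal S'\cup\mathcal S''}\big(\ell+\langle\alpha,\mathbf e\rangle\big). \tag{12}$$

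This is immediate for $n'=0$. Otherwise let $\xi=(x_{m,i})_{m\le n'}$, and let $Z$ consist of $\Pi$, $X_{>i}$ and $(x_{m,i})_{m>n'}$. The $n=n'+n''$ selected power sums depend only on $(\xi,Z)$. Let $\Omega_Z$ be the set of $\xi$, with entries of modulus at most two, for which these power sums satisfy the inequality in (7).

Let $\Delta$ be their Jacobian determinant with respect to $\partial/\partial x_{m,i}$ for $m\le n'$ and $\partial/\partial\bar x_{m,i}$ for $m\le n''$. Set
$$g_Z=\delta^{-n}|\Delta|\prod_{n''<m\le n'}|x_{m,i}-r_{m,i}|^{-1}.$$

To bound its integral, expand the rows and columns of $\Delta$ into real and imaginary parts. Then $|\Delta|$ is at most a sum of boundedly many real Jacobians $|\det Df|$. Each map $f$ consists of the real or imaginary part of each selected power sum. Its $n$ variables are both real coordinates of $x_{m,i}$ for $m\le n''$, and one real coordinate of $x_{m,i}$ for $n''<m\le n'$.

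Fix the remaining real coordinates. On $\Omega_Z$, the map $f$ takes values in a cube of side $C\delta$. By Bézout's theorem, each value has boundedly many nonsingular preimages. The area formula therefore bounds the integral of $\delta^{-n}|\det Df|$ over the $n$ variables by $C$. The same holds for its power $1-\eta$, since $t^{1-\eta}\le1+t$.

Next bound each factor $|x_{m,i}-r_{m,i}|^{-1}$ using only the real coordinate that was fixed, and integrate over these coordinates by (9). This gives $\int_{\Omega_Z}g_Z^{1-\eta}\le C\ell^J$. By (8) and the chain rule,
$$\mathsf h(X_i|\Pi,X_{>i})\preceq-n\ell-\mathbb E\log|\Delta|+\sum_{n''<m\le n'}v_{m,i}+\sum_{m>n'}(u_{m,i}+v_{m,i}). \tag{13}$$

The power sums of class $2i$ are annihilated by $\partial/\partial x_{m,i}$, so the Jacobian matrix is block triangular. With $1_j$ denoting the $j$th unit vector, $\Delta$ is a nonzero integer times
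$$\det\big(x_m^{\alpha-1_{2i-1}}\big)_{\alpha\in\mathcal S',\,m\le n'}\ \cdot\ \det\big(x_m^{\alpha-1_{2i}}\big)_{\alpha\in\mathcal S'',\,m\le n''}.$$
Insert (11) for both determinants into (13). Then average over all relabelings of the $J$ points, which leave the left side unchanged. The right side becomes
$$-n\ell-\sum_{\alpha\in\mathcal S'\cup\mathcal S''}\langle\alpha,\mathbf e\rangle+n'u_i+n''v_i+(n'-n'')v_i+(J-n')(u_i+v_i),$$
which is the right side of (12).

**Step 4: fractional weights.** Let $\omega_j$ be the total weight of class $j$. Conjugation maps class $2i$ injectively into class $2i-1$, so
$$\omega_{2i}\le\omega_{2i-1}\le\sum_\alpha w_\alpha\alpha_{2i-1}\le J.$$
Within each class, lay half-open intervals of lengths $w_\alpha$ end to end from zero. Draw one $\phi$ uniformly from $[0,1)$, and select the exponents whose intervals meet $\phi+\mathbb Z$. Each $\alpha$ is selected with probability $w_\alpha$. Class $j$ contributes $\lceil\omega_j-\phi\rceil$ exponents, so the size condition of Step 3 always holds.

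Average (12) over $\phi$ and sum over $i$. By symmetry, $c_i\triangleq\sum_\alpha w_\alpha\alpha_{2i-1}=\sum_\alpha w_\alpha\alpha_{2i}$, and $c_i\le J$. We obtain
$$\mathsf h(X|\Pi)\preceq-\ell\sum_\alpha w_\alpha+\sum_{i=1}^s(J-c_i)(u_i+v_i)\preceq-\ell\sum_\alpha w_\alpha.$$
The identity in (7) completes the proof. ∎

## Appendix C: Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Choose $\beta$ with $\kappa_{\alpha+\beta}\ne0$. Cumulants are multilinear and add over independent summands. The joint cumulant of the factors of $y_k^\alpha\hat h_k^\beta$ is therefore $\kappa_{\alpha+\beta}\,p_\alpha(X)$ plus a known constant from the noise. The CSI error contributes nothing, because $\alpha\ne0$.

A cumulant of order $n=|\alpha+\beta|$ is a linear combination of products of at most $n$ moments. It is thus the mean of a fixed polynomial in the observations at $n$ antennas, and this polynomial has variance at most $C(1+\|X\|)^C$. Average it over $\lfloor K/n\rfloor$ disjoint groups of antennas, subtract the constant, and divide by $\kappa_{\alpha+\beta}$. ∎

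**Proof of Lemma 2.** Consider one antenna. Put $\sigma=\sum_{m\le J}h_m$ and $\xi=\sum_{m\le J}h_m\circ x_m$. For $\beta\ne0$, let $\mathcal V_\beta$ be the span of the products of power sums whose exponents lie in $\mathcal D$ and add up to $\beta$.

The conditional moment $\mathbb E[\xi^\beta|\sigma]$ is a polynomial in $X$ and $\bar X$ whose random coefficients have all moments finite. We show that it lies in $\mathcal V_\beta$ almost surely.

The joint cumulant of the factors of $\xi^\alpha\sigma^{\alpha'}$ is $\kappa_{\alpha+\alpha'}p_\alpha(X)$. For $\alpha\ne0$, it vanishes unless $\alpha\in\mathcal D$. The moment–cumulant formula thus gives $\mathbb E[\xi^\beta f(\sigma)]\in\mathcal V_\beta$ for every polynomial $f$. Apply to $\mathbb E[\xi^\beta|\sigma]$ any linear functional that vanishes on $\mathcal V_\beta$. The result is a square-integrable function of $\sigma$ orthogonal to all polynomials. Since $\sigma$ has an exponential moment, polynomials are dense in its $L^2$ space, so this function is zero.

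Let $\Lambda_X=dP_X/dP_0$, where $P_0$ is the law for zero symbols. The derivatives of the Gaussian noise density are integrable. Its shift by $\xi$ therefore differs from its Taylor polynomial of degree $k-1$ in $\xi$ by at most $C\|\xi\|^k$ in $L^1$. Taking conditional expectations given $\sigma$ gives
$$\Lambda_X=A_X+B_X,\qquad A_X=1+\sum_lc_l\,\pi_l(X),\qquad\mathbb E_{P_0}|B_X|\le C\tau^k.$$
The sum is finite. Each $\pi_l$ is a nonempty product of visible power sums of degree below $k$. The functions $c_l$ of the observation do not depend on $X$ and have all moments finite under $P_0$.

Consequently, there is a function $G$ with all moments finite such that $|A_X-1|$ and $|A_{X'}-1|$ are at most $\tau G$, and $|A_X-A_{X'}|\le\zeta G$. Where $\tau G\le1/2$, the inequality $(\sqrt a-\sqrt b)^2\le|a-b|$ gives
$$(\sqrt{\Lambda_X}-\sqrt{\Lambda_{X'}})^2\le3\big(|B_X|+|B_{X'}|+\zeta^2G^2\big).$$
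Elsewhere the left side is at most
$$\Lambda_X+\Lambda_{X'}\le3(2\tau G)^k+|B_X|+|B_{X'}|.$$
Integrating under $P_0$ proves the lemma. ∎

## Appendix D: Proofs of Lemmas 3 and 4

**Proof of Lemma 3.** We take sums in $\mathbb F_q$, which can only increase the claimed bound. Put $\tilde W=(W,\sum_{m\le J}U_m)$ and $\rho=H(U|\tilde W)/(J-1)$.

*Entropy of linear combinations.* For a subspace $E\subseteq\mathbb F_q^J$ containing the all-ones vector $\mathbf 1$, let $U_E=(\sum_mc_mU_m)_{c\in E}$. We first show that
$$f(E)\triangleq H(U_E|\tilde W)-\rho(\dim E-1)\ge0. \tag{14}$$
The argument is the usual one for Harder–Narasimhan filtrations. Since $f(E+E')+f(E\cap E')\le f(E)+f(E')$, the sum of all minimizers of $f$ is a minimizer. It is invariant under permutations of the devices, because the law of $(U,W)$ is.

An invariant subspace containing a nonconstant vector contains all differences of unit vectors. If it also contains $\mathbf 1$, it is the whole space, because $q>J$. Our minimizer is therefore the span of $\mathbf 1$ or the whole space. Both have $f=0$, which proves (14).

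*Hashing.* Let $\mathbf u_1,\dots,\mathbf u_M$ be independent and uniform on $\mathcal B^N$, and suppose $b\log q\le N(\rho-\eta)$ for a fixed $\eta>0$. By (14) and the law of large numbers, with probability tending to one,
$$\Pr(\mathbf u_E|\tilde W^N)\le2^{-N(\rho(\dim E-1)-\eta/2)}\quad\text{for all }E.$$
Fix $\tilde W^N$. Let $\pi$ be the conditional law of the honest tuple restricted to this event, and let $|\pi|$ be its mass.

For two tuples in its support, put $E=\{c:\sum_mc_m(\mathbf u_m-\mathbf u'_m)=0\}$. This subspace contains $\mathbf 1$. The differences span a space of dimension $J-\dim E$, so all their hashes vanish with probability $q^{-b(J-\dim E)}$. The expected collision probability of $(\Phi\mathbf u_1,\dots,\Phi\mathbf u_{J-1})$ under $\pi$ is therefore at most
$$q^{-b(J-1)}\Big(|\pi|^2+\sum_{E:\ \dim E\ge2}2^{-N\eta/2}\Big).$$
The number of subspaces does not depend on $N$. By Cauchy–Schwarz, these $J-1$ hashes are asymptotically uniform and independent of $(\Phi,\tilde W^N)$ in total variation.

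*The code.* Consider an auxiliary experiment in which the $\mathbf u_m$ are uniform and (2) defines the offsets. Each $\Phi\mathbf u_m$ is asymptotically uniform given $\Phi$. Given the seed, the two experiments have the same conditional law. Their total variation distance therefore vanishes, uniformly in the inputs, and it suffices to analyze the auxiliary experiment.

Let $H_0=H(\sum_{m\le M}U_m|Y)$, and take $b_0=\lceil N(H_0+\eta)/\log q\rceil$. With probability tending to one, the true sum lies in a list of at most $2^{N(H_0+\eta/2)}$ conditionally typical sequences. Each false candidate passes the $b_0$ checks with probability $q^{-b_0}$. The decoding error thus vanishes.

Given $(\Phi,\tilde W^N)$, the honest offsets are asymptotically uniform subject to
$$\sum_{m\le J}o_m=\Phi\sum_{m\le J}\mathbf u_m-\Big(0,\sum_{m\le J}\theta_m\Big).$$
This limiting law depends on the honest inputs only through their sum. The view can be generated from $\Phi$, $W^N$, these offsets and the coalition's inputs. This proves privacy for coalitions of size $T$.

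For a smaller coalition, connect the two input tuples by at most $M$ sum-preserving steps, each changing two devices outside it. Each step is hidden from a coalition of size $T$ that contains the given one and avoids those two devices.

Finally, $d\log q/N$ can approach $\rho-H_0-2\eta$, and $\eta$ is arbitrary. ∎

**Proof of Lemma 4.** Let $\Theta$ be the honest input tuple. Replace $V$ by the view generated from a fixed tuple with the same sum as $\Theta$. Privacy and (F2) give
$$H(\Theta|V)\ge(J-1-J\epsilon)\log|\mathbb G|-1.$$
Let $Z_0$ be the seed together with the coalition's randomness, and let $\mathbf Q_m$ be device $m$'s $N$ quantized symbols. Then
$$H(\Theta|V)\le\sum_nH(Q^n|V)+\sum_{m\le J}H(\theta_m|\mathbf Q_m,Z_0).$$

Let $Z_m$ consist of $Z_0$ and the inputs and randomness of all devices other than $m$. Let $O$ consist of the observations and all individual gains at the $K$ decoding antennas. Independence and Fano's inequality give
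$$H(\theta_m|\mathbf Q_m,Z_0)=H(\theta_m|\mathbf Q_m,Z_m)\le1+\epsilon\log|\mathbb G|+I(\theta_m;O|\mathbf Q_m,Z_m).$$
The mutual information is at most the expected divergence from the law that $O$ would have if device $m$ sent $\delta\mathbf Q_m$. Given the gains, this is a divergence between shifted Gaussians, and its expectation is at most $CNK\delta^2=CN$. Combining these bounds proves the lemma. ∎

## Appendix E: Proof of Theorem 3

**(a)** The statistic
$$\frac1{K\,\mathrm{Var}(h_i)}\sum_{k=1}^K\overline{(h_{m,k,i}-\mathbb Eh_i)}\;y_{k,i}$$
is unbiased for $x_{m,i}$, with variance at most $C(1+\|X\|^2)\delta^2$. By (F1) and the power constraint, $\sum_nH(Q^n|V)\le CN$. Lemma 4 gives the claim.

**(b)** Fix $a\in(\gamma/J,1)$ and put $n_0=\lceil\delta^{a-1}\rceil$. Let $t_m$ be uniform on $[0,1)$, and let $U_m=\lfloor n_0t_m\rfloor$. The modulator draws $t_m$ given $U_m$ and sends $\sqrt P\delta^at_m$ on the first subchannel only. Lemma 1 and (F1) give $H(\sum_{m\le M}U_m|Y)\le C$.

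Let $S_j=\sum_{m\le J}t_m^j$ and $\Gamma=(S_1,\dots,S_{J-1})$. Two honest tuples with the same $\Gamma$ have equal power sums below degree $J$, and their higher power sums are $O(\delta^{aJ})$. Apply Lemma 2 with $k=2J$. Over $\lceil K^\gamma\rceil$ antennas, the squared Hellinger distance is $O(K^{\gamma-aJ})$. As in Appendix A, it follows that $H(U|W,\Gamma)\ge H(U|\Gamma)-C$.

The map from $(t_m)$ to $(S_1,\dots,S_J)$ is finite-to-one with a Vandermonde Jacobian. Hence $\mathsf h(S_J|\Gamma)$ is a finite constant. Since $U$ determines $S_J$ to within $C/n_0$,
$$H(U|\Gamma)\ge I(U;S_J|\Gamma)\ge\log n_0-C.$$
Also $H(\sum_{m\le J}U_m|\Gamma)\le C$. Lemma 3 therefore gives the rate $(1-a)\ell/(s(J-1))-C$. Let $a\downarrow\gamma/J$.

**(c)** Condition as in the converse of Appendix A, including on $\mathcal E$. Every exponent is visible. Let $\Pi$ record the honest power sums of degree at most $J$ to precision $\delta^J$. Lemma 1 with at least $K^J$ antennas and (F1) give $H(\Pi|V,\mathcal E)\le C\log\ell$.

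Fix one real coordinate. Let $(t_m)$ and $(t'_m)$ be its values in two tuples with the same $\Pi$. By Newton's identities, the monic polynomials with these roots have coefficients within $\ell^C\delta^J$ of each other. Evaluating them at $t_m$ gives
$$\prod_{m'}|t_m-t'_{m'}|\le\ell^C\delta^J.$$
Thus each $t_m$ lies within $\ell^C\delta$ of some $t'_{m'}$, and $H(Q|\Pi,\mathcal E)\le C\log\ell$. The bound (6) and Lemma 4 complete the proof. ∎
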